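# Federated Rényi Fair Inference with Adversarial Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-aware federated learning relies on global statistics, such as the Rényi correlation between predictions and a sensitive attribute. Stragglers bias these statistics, because the clients who are late may differ from those who are on time. Existing remedies assume random participation, slowly changing statistics, or known similarities between clients. We remove all three assumptions. An adversary chooses both the model and the stragglers in every round, and the server occasionally collects late reports. Our benchmark is an oracle that knows every local distribution and reweights the on-time clients separately for each straggler set. We give a polynomial-time algorithm whose error, divided by the oracle's root-mean-square bound in the same round, has a time average of at most $1+o(1)$. Two late reports per round suffice. When late reports are complete, the algorithm reaches the centralized accuracy $O(1/\sqrt n)$ whenever the oracle does, within $\widetilde O(Kd)$ rounds. Here $K$ is the number of clients, $n$ is the number of fresh samples per round, and $d$ counts the canonical correlations between client identity and data that exceed $1/\sqrt n$. We also prove that $\Omega(Kd)$ rounds are necessary.

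## 1 INTRODUCTION

In federated learning (FL), clients differ both in their data and in their ability to answer on time. These differences are often related. If slow devices belong mostly to one demographic group, a fairness measure computed from the fast devices describes the wrong population.

Ma et al. [2025] address this problem for the Rényi correlation. Their algorithm, FedRényi, replaces each straggler by an average of neighbors, with similarities computed from the first round. They aim to keep the centralized error $O(1/\sqrt n)$ in place of the $O(1/\sqrt K)$ of Chu et al. [2021]. Their asynchronous bound assumes co-coercive gradients and Lipschitz prediction probabilities. It also presumes that each straggler has identifiable neighbors, and the neighborhood radius remains in the error.

However, clients that agree on one model can disagree on the next. A straggler may also have no close neighbor while its distribution is an exact combination of several others. This leads to a question: *Can a server that knows nothing about its clients correct for arbitrary stragglers as well as if it knew how all the local distributions are related?*

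We show that it can, and we determine how long this takes.

**Contributions:**

- **Oracle inequality.** Our algorithm matches the oracle with leading constant $1$, for adaptively chosen models and stragglers (Theorems 1 and 3). It needs only a second-moment condition, which holds in every federation. Under that condition the constant cannot be improved.
- **Optimal learning time.** Up to logarithms, $Kd$ rounds are sufficient for estimating the Rényi correlation at the centralized rate (Corollary 1). They are also necessary, for $d$ up to order $\min\{K,\sqrt n\}$ (Theorem 2).
- **Training.** The same weights apply to gradients and give a convergence guarantee for the global Rényi-regularized objective (Proposition 2).

## 2 RELATED WORK

**Fairness in FL.** Baharlouei et al. [2020] use the Rényi correlation as a fairness regularizer. Ma et al. [2025] bring it to FL, and theirs is the closest work to ours. Behfar and Mortier [2026] substitute stale surrogates for absent clients and assume that the surrogates are uniformly accurate.

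**Heterogeneity in FL.** Gu et al. [2021] and Jhunjhunwala et al. [2022] reuse old updates, which relies on smoothness. Wang and Xu [2022] substitute the update of a similar client. Morishita [2026] reweights using covariates, and Kuruzov et al. [2026] learn weights under ignorable participation. Su et al. [2023] prove a worst-case error floor under adversarial unavailability. Our floor is the oracle's error on the actual federation, which can be much smaller.

**Prediction with missing data.** When the similarity structure is known, our benchmark is a classical linear recovery problem [Donoho, 1994]. For one fixed straggler set, online regression can learn the weights, as in the analysis of synthetic control by Chen [2023]. Here there are $2^K$ possible sets. Rostamizadeh et al. [2011] and Hazan et al. [2015] allow changing patterns and use weaker feedback than we do. The former restrict how the comparator depends on the pattern, and the latter assume low-rank data with regular patterns.

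Several tools are borrowed. Following up a random sample of nonrespondents is due to Hansen and Hurwitz [1946]. The trace minus log-determinant potential comes from quasi-Newton analysis [Byrd and Nocedal, 1989] and metric learning [Davis et al., 2007]. Convexity of a variance in the inverse covariance is familiar from optimal design. The proof of Proposition 1(b) uses two steps of the golfing scheme of Gross [2011].

## 3 BACKGROUND AND MOTIVATION

**Notations.** Client $k\in[K]$ has distribution $\mathcal P_k$, weight $\gamma_k>0$ and batch size $n_k$, with $\sum_k\gamma_k=1$. The global distribution is $\mathcal P=\sum_k\gamma_k\mathcal P_k$, and $\mathcal P\phi$ denotes the mean of $\phi$. Put $n=\min_k n_k/\gamma_k$. This is the total batch size when $\gamma_k\propto n_k$, and it is $K\min_kn_k$ when $\gamma_k=1/K$. Norms are Euclidean or Frobenius. For a symmetric matrix $A$, the matrix $A\vee\nu$ is obtained by raising all eigenvalues below $\nu$ to $\nu$.

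**Federated Learning.** Each round $t=1,\dots,T$ has three steps.

1. An adversary, who knows the distributions and the whole past, chooses a straggler set $I_t\subseteq[K]$ and a vector-valued statistic $\phi_t$ with $\|\phi_t\|\le1$. Let $\mathcal G_t$ be the history at this point.
2. Client $k$ computes the mean $m_{k,t}$ of $\phi_t$ on its batch. The server receives the reports with $k\notin I_t$ and estimates the synchronous aggregate $\sum_k\gamma_km_{k,t}$.
3. Using fresh randomness, the server may collect some late reports for use in later rounds.

Step 1 covers every training algorithm. Unless stated otherwise, batches are fresh independent samples. The synchronous aggregate then estimates $\mathcal P\phi_t$ with mean squared error at most $\sum_k\gamma_k^2/n_k\le1/n$. Step 3 cannot be dropped, since nothing can be learned about a client that never reports.

Let $g=(\sqrt{\gamma_k})_k$, and let $M_t$ have rows $\sqrt{\gamma_k}\,m_{k,t}^\top$. The synchronous aggregate is $g^\top M_t$.

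**Rényi Fair Inference.** Let $J$ be the $C\times P$ joint table of the prediction and the sensitive attribute. The Rényi correlation $\rho(J)$ is the second singular value of the matrix $Q$ with entries $J_{cp}/\sqrt{J_{c\cdot}J_{\cdot p}}$ [Baharlouei et al., 2020]. For a classifier with class probabilities $f_\theta(x,s)$, we have $J=\mathcal P\phi$, where
$$\phi(x,s)_{cp}=f_\theta(x,s)_c\,\mathbb 1[s=p].\tag{1}$$
We aggregate joint tables because they are linear in the distribution, whereas conditional probabilities are not.

A natural way to impute stragglers is to regress on the empirical second moments of past reports. This can fail even with unlimited history. Consider $d$ pairs of clients whose rescaled reports carry independent noise of unit variance. In each round one pair, taken in turn, shares a signal $\sqrt d$, and one of its members straggles. The long-run second moment of each pair is $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Regression therefore halves the partner's report and keeps a bias of $\sqrt d/2$. Copying the partner would have mean squared error $2$.

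## 4 LEARNING TO REWEIGHT THE ON-TIME CLIENTS

We first define the oracle. We then analyze two ways of collecting late reports. All proofs are in Appendix B.

### 4.1 THE ORACLE OBJECTIVE

For real weights $w$, write $\mathcal P_w=\sum_kw_k\mathcal P_k$. The oracle risk of a straggler set $I$ is
$$R^\nu(I)=\min_{w:\,w_I=0}\ \int\Big(\frac{d\mathcal P_w}{d\mathcal P}-1\Big)^2d\mathcal P+\nu\sum_k\frac{(w_k-\gamma_k)^2}{\gamma_k}.\tag{2}$$
For $\nu=1/n$, the two terms bound the squared bias and the variance of $\sum_k(w_k-\gamma_k)m_{k,t}$, for every statistic. Define
$$\Sigma_{kl}=\sqrt{\gamma_k\gamma_l}\int\frac{d\mathcal P_k}{d\mathcal P}\frac{d\mathcal P_l}{d\mathcal P}\,d\mathcal P,\qquad R(A,I)=\min_{z:\,z_I=g_I}z^\top Az .$$
The substitution $z_k=(\gamma_k-w_k)/\sqrt{\gamma_k}$ gives $R^\nu(I)=R(\Sigma+\nu\,\mathrm{Id},I)$.

The eigenvalues $1=\sigma_0^2\ge\sigma_1^2\ge\cdots$ of $\Sigma$ are the squared canonical correlations between client identity and data. In particular, $\sigma_1$ is their Rényi correlation. If all clients mix the same $r$ components, as under label or attribute skew, then $\Sigma$ has rank at most $r$.

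**Proposition 1.** *(Size of the oracle risk) Let $\gamma_k=1/K$.*

*(a) Suppose each straggler can be assigned an on-time client whose density is within $\zeta$ of its own in $L^2(\mathcal P)$, with no client used more than $\kappa$ times. Then $R^\nu(I)\le\alpha^2\zeta^2+\alpha(1+\kappa)\nu$, where $\alpha=|I|/K$.*

*(b) Suppose each client is independently guaranteed to be on time with probability $p$, and $I$ is any subset of the remaining clients. Let $\beta=1+\max_k\chi^2(\mathcal P_k\|\mathcal P)$. Then*
$$\mathbb E R^\nu(I)\le\frac{4\nu}p+\frac2{pK}\sum_{j\ge0}\min\Big\{\sigma_j^2,\frac{2\beta}{pK}\Big\}.$$

**Remark 1.** Part (a) is a distributional version of the neighbor hypothesis of Ma et al. [2025]. In part (b), with $p$, $\beta$ and the rank fixed, the oracle's error is $O(1/\sqrt n+1/K)$. Our server is told neither the neighbors nor the guaranteed clients.

### 4.2 LEARNING FROM COMPLETED ROUNDS

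#### 4.2.1 Algorithm Design

The server maintains a positive definite matrix $A_t$ and uses the weights that would be optimal for it.

**Algorithm 1** Learned Reweighting

1. Set $A_1=\nu\,\mathrm{Id}$, where $0<\nu\le1$. In each round, keep the matrix unchanged unless it is updated below.
2. If $I_t=\emptyset$, output $g^\top M_t$ and go to the next round.
3. Let $z$ attain $R(A_t,I_t)$. Put $u=A_tz$ and $V_t=z^\top A_tz$.
4. Output $(g-z)^\top M_t$, which involves only on-time reports.
5. For symmetric $N$, define
$$G_t(N)=\frac{Nzu^\top+uz^\top N}{V_t}-\Big(1+\frac{z^\top Nz}{V_t}\Big)\frac{uu^\top}{V_t}.$$
6. **Option I (completed rounds).** With probability $q$, collect all late reports and set
$$A_{t+1}=\begin{cases}A_t+\eta\,G_t(M_tM_t^\top)&\text{if }\operatorname{tr}(M_t^\top A_t^{-1}M_t)\le\tau,\\ A_t+M_tM_t^\top/\tau&\text{otherwise.}\end{cases}$$
7. **Option II (spot checks).** Form $N_t$ as in Section 4.3 and set $A_{t+1}=(A_t+\eta\,G_t(N_t))\vee\nu$.

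Apart from inner products and sums of reports, a round takes $O(K^3)$ operations. The error relative to the synchronous aggregate is $e_t=\|z^\top M_t\|$, and $V_t$ is the server's forecast of $e_t^2$.

The update rests on one observation. For fixed $u$, the function
$$\Omega\mapsto\frac{\|M_t^\top\Omega u\|^2}{u^\top\Omega u}$$
is convex. At $\Omega=A_t^{-1}$ it equals $e_t^2/V_t$. At the inverse of any upper bound on the second moment of $M_t$, its mean is at most $1$, whatever $u$ and $I_t$ are. Thus a single comparator serves all straggler sets. The matrix $G_t(M_tM_t^\top)$ is the gradient of this function plus the term $-uu^\top/V_t$, which prevents the forecast from being inflated.

#### 4.2.2 Theoretical Analysis

**Assumption 1.** *There is a fixed matrix $A_*\succeq\nu\,\mathrm{Id}$, unknown to the server, such that $\mathbb E[M_tM_t^\top\mid\mathcal G_t]\preceq A_*$ for all $t$.*

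**Assumption 2.** *The variables $W_t=\big(\operatorname{tr}(M_t^\top A_*^{-1}M_t)/\tau-\tfrac12\big)_+$ satisfy $\sum_t\mathbb EW_t\le1$.*

Write $R_t^*=R(A_*,I_t)$, and let $H$ be any number with $H\ge1+\log\det(A_*/\nu)$. Ratios in rounds without stragglers are read as zero. The next lemma shows that the assumptions do not restrict the federation.

**Lemma 1.** *(a) For fresh batches and $\nu\ge1/n$, both assumptions hold with*
$$A_*=(\Sigma+\mathrm{Id}/n)\vee\nu,\qquad\tau=4+\frac{64\log(3^KT)}{n\nu},$$
*and $R^*_t\le R^\nu(I_t)$.*

*(b) For fixed datasets with $\sum_k\gamma_k\|m_{k,t}-\mathcal P_k\phi_t\|^2\le\nu/4$ in every round, they hold with $A_*=(2\Sigma+\frac\nu2\mathrm{Id})\vee\nu$ and $\tau=4$, and $R_t^*\le2R^\nu(I_t)$. In this case the stragglers may also depend on the current reports.*

Let $\mathcal E$ be the set of rounds, completed or not, with $I_t\ne\emptyset$ and $\operatorname{tr}(M_t^\top A_t^{-1}M_t)>\tau$. We call these rounds exceptional.

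**Theorem 1.** *(Oracle inequality with completed rounds) Suppose Assumptions 1 and 2 hold, $\tau\ge1$ and $\eta\tau\le1/2$. Then Option I satisfies*
$$\mathbb E\Bigg[\frac1T\sum_{t\notin\mathcal E}\Big((1-\eta\tau)\frac{e_t^2}{V_t}+\frac{V_t}{R_t^*}\Big)+\frac{|\mathcal E|}{6\eta T}\Bigg]\le2+\eta+\frac H{\eta qT}.\tag{3}$$
*In particular, let $qT\ge4\tau H$ and $\bar e=\frac1T\mathbb E\sum_{t\notin\mathcal E}e_t/\sqrt{R_t^*}$.*

*(a) If $\eta=\sqrt{H/(\tau qT)}$, then $\bar e\le1+3\sqrt{\tau H/(qT)}$ and $\mathbb E|\mathcal E|\le18\eta T$.*

*(b) If $\eta=H/(qT)$, then $\bar e\le2$ and $\mathbb E|\mathcal E|\le20H/q$.*

**Remark 2.** The constant $1$ is optimal under these assumptions, for $\tau\geq2$, even if $A_*$ is known. Let $z_*$ attain $R^*_t$, and take $M_t=\pm A_*z_*/\sqrt{R^*_t}$ with a random sign. Then $M_t^\top A_*^{-1}M_t=1$, all on-time reports vanish, and the aggregate is $\pm\sqrt{R_t^*}$.

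Inequality (3) also supplies error bars. On average over ordinary rounds, the observable $V_t$ covers $e_t^2$ and is no larger than $R^*_t$, both up to a constant factor.

We now apply the theorem to the statistic (1). Assume that the marginals of the true tables $J_t$ are at least $p_0$. Project the server's output onto the probability tables with this property, and let $\widehat\rho_t$ be the Rényi correlation of the projection.

**Corollary 1.** *(Centralized rate) Let $n\ge2$, and suppose at most $d$ of $\sigma_1,\sigma_2,\dots$ exceed $1/\sqrt n$. Suppose $R^{1/n}(I_t)\le\kappa/n$ in every round. Use Theorem 1(b) with $\nu=2/n$, $H=1+(d+1)\log n$ and $\tau=4+32\log(3^KT)$. If $qT\ge4\tau H$, then for every $x>0$ the expected fraction of rounds with*
$$|\widehat\rho_t-\rho(J_t)|>x\cdot\frac{\sqrt C+\sqrt P}{p_0}\cdot\frac{1+\sqrt\kappa}{\sqrt n}$$
*is at most $3/x+1/(7K)$.*

The required number of completed rounds is $\widetilde O(Kd)$. The next theorem shows that this order is necessary when $q=1$.

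**Theorem 2.** *(Lower bound) There is an absolute constant $c>0$ with the following property. Let $C=P=2$, $\gamma_k=1/K$, $n_k=n/K$, $L\ge1$, and*
$$1\le d\le\min\Big\{cK,\frac{\sqrt n}{6L}\Big\},\qquad T\le\frac{cKd}{L^4}.$$
*Consider any server that knows the models and receives every late report. There are a federation and nonadaptive sequences of linear classifiers and straggler sets such that:*

- *$\sigma_j=0$ for $j>d$, and all tables have uniform marginals;*
- *$R^{1/n}(I_t)\le8/n$ in every round;*
- *the expected fraction of rounds with $|\widehat\rho_t-\rho(J_t)|\ge L/\sqrt n$ is at least $0.4$.*

**Remark 3.** Lower accuracy is reached sooner. Let $d_\nu$ count the eigenvalues of $\Sigma$ above $\nu/4$. For $\nu\ge2/n$, Lemma 1(a) gives error $O(\sqrt{R^\nu})$ in most rounds after $\widetilde O(d_\nu(1+K/(n\nu)))$ completed rounds. For fixed datasets, Lemma 1(b) needs only $O(d_\nu\log(3/\nu))$ completed rounds, with $\nu$ at the level of the squared local sampling error.

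Next consider the objective $F(\theta)=\mathcal P\ell_\theta+\lambda\rho^2(J(\theta))$, where $\ell_\theta$ is the loss on one sample.

**Proposition 2.** *(Convergence) Let $P=2$, and let all marginals be at least $p_0$. Suppose $F$ is bounded below with Lipschitz gradient, and $\nabla\ell_\theta$ and $\nabla f_\theta$ are uniformly bounded. Let clients report the table, its Jacobian and the loss gradient. Use Lemma 1(a) and Theorem 1(b), and suppose $R^\nu(I_t)\le\bar R$ for all $t$. Then normalized gradient descent on the estimates, with step $T^{-1/2}$, satisfies*
$$\frac1T\sum_t\mathbb E\|\nabla F(\theta_t)\|=O\Big(\frac1{\sqrt T}+\sqrt{\bar R}+\frac1{\sqrt n}+\frac H{qT}\Big).$$

### 4.3 LEARNING FROM SPOT CHECKS

#### 4.3.1 Algorithm Design

In a large federation it may be impossible to complete any round. Since $G_t(N)$ is affine in $N$, an unbiased estimate of $M_tM_t^\top$ is enough.

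The server follows up a random subset of $I_t$. Let $\pi_{kl}\ge\pi>0$ be the known probability that reports $k$ and $l$ are both obtained, on time or late. Define
$$(N_t)_{kl}=\frac{\mathbb 1[k\text{ and }l\text{ are obtained}]}{\pi_{kl}}\,(M_tM_t^\top)_{kl}.$$
Following up $\min\{2,|I_t|\}$ uniformly chosen stragglers allows $\pi=1/K^2$.

#### 4.3.2 Theoretical Analysis

**Theorem 3.** *(Oracle inequality with spot checks) Suppose Assumption 1 holds, $T\ge4H$ and $\eta=\frac{\pi\nu}2\sqrt{H/T}$. Then Option II satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\frac{e_t}{\sqrt{R_t^*}}\le1+\frac2{\pi\nu}\sqrt{\frac HT}.$$

**Remark 4.** There are no exceptional rounds here. The choices $\nu=1/n$ and $H=1+K\log(1+n)$ are valid for every federation and give $R_t^*=R^{1/n}(I_t)$. Hence two late reports per round suffice to match the oracle asymptotically, with no knowledge of the distributions. The resulting learning time is polynomial but much larger than in Theorem 1.

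## 5 CONCLUSION

A server can learn to correct for adversarial stragglers as well as an oracle that knows how the local distributions are related. For the Rényi correlation, reaching the centralized rate takes $\widetilde\Theta(Kd)$ rounds in the range of Theorem 2.

Three questions remain open. The $1/\sqrt n$ guarantee uses fresh batches, and for reused data we prove only the local sampling rate. At intermediate accuracy $L/\sqrt n$, our upper bound scales as $L^{-2}$ and our lower bound as $L^{-4}$. Finally, we have not determined the optimal learning time under partial follow-up.

# Supplementary Material

## A MATHEMATICAL NOTATIONS

| Notation | Meaning |
|---|---|
| $\Omega$ | $A_*^{-1}$ |
| $\Phi(A)$ | The potential $\operatorname{tr}(\Omega A)-\log\det(\Omega A)-K$ |
| $\widehat N$ | $A^{-1/2}NA^{-1/2}$, where $A$ is the current matrix |
| $a$ | The matrix with rows $\sqrt{\gamma_k}\,(\mathcal P_k\phi_t)^\top$ |
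| $\xi$ | The sampling error $M_t-a$ |

We omit the index $t$ when discussing a single round.

## B THEORETICAL ANALYSIS

### B.1 PROOF FOR SECTION 4.1

#### B.1.1 Proof of Proposition 1

(a) If $c_l$ stragglers are assigned to the on-time client $l$, put $w_l=(1+c_l)/K$. By the triangle inequality, the first term of (2) is at most $(\alpha\zeta)^2$. The second term is $\nu(|I|+\sum_lc_l^2)/K\le\nu\alpha(1+\kappa)$.

(b) Let $S_1,S_2$ be independent sets, each containing every client independently with probability $p/2$. We can couple them so that their union lies in the guaranteed set. Put $D_i=\frac2p\operatorname{diag}(\mathbb 1_{S_i})$ and $s=2/(pK)$. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue above $s\beta$. Define
$$x=(\mathrm{Id}-D_1)g,\qquad z=x-D_2\Pi x=(\mathrm{Id}-\Pi)x+(\mathrm{Id}-D_2)\Pi x.$$
Then $z=g$ outside $S_1\cup S_2$, so $z$ is feasible for $I$.

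We have $\mathbb Exx^\top\preceq s\,\mathrm{Id}$. The diagonal entries of $\mathrm{Id}-D_2$ are independent and centered, with variance at most $2/p$. Therefore, for every $B\succeq0$,
$$\mathbb Ez^\top Bz\le s\Big[\operatorname{tr}((\mathrm{Id}-\Pi)B)+\frac2p\max_kB_{kk}\operatorname{rank}\Pi\Big].$$
Since $\Sigma_{kk}\le\beta/K$, the choice $B=\Sigma$ gives at most $s\sum_j\min\{\sigma_j^2,s\beta\}$. Since $\operatorname{tr}\Sigma\le\beta$, we have $\operatorname{rank}\Pi\le1/s$, so the choice $B=\mathrm{Id}$ gives at most $4/p$. ∎

### B.2 PROOF FOR SECTION 4.2.2

#### B.2.1 Proof of Lemma 1

Define $U:L^2(\mathcal P)\to\mathbb R^K$ by $(Uh)_k=\sqrt{\gamma_k}\,\mathcal P_kh$. Then $UU^*=\Sigma$. The columns of $a$ are the images under $U$ of the coordinates of $\phi$, whose squared $L^2$ norms sum to at most $1$. Hence
$$aa^\top\preceq\Sigma,\qquad\text{and}\qquad\operatorname{tr}(a^\top\Omega a)\le1/b\ \text{ whenever }A_*\succeq b\Sigma,\ b>0.\tag{4}$$

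(a) Given $\mathcal G_t$, the rows of $\xi$ are independent and centered, with $\mathbb E\|\xi_k\|^2\le\gamma_k/n_k\le1/n$. Thus $\mathbb E[MM^\top\mid\mathcal G_t]\preceq\Sigma+\mathrm{Id}/n\preceq A_*$. Also $A_*\preceq\Sigma+\nu\,\mathrm{Id}$, which gives $R^*\le R^\nu$.

For Assumption 2 we use Pinelis [1994, Theorem 3.5]. A sum of $m$ independent centered vectors in a Hilbert space, each of norm at most $b$, has norm at least $r$ with probability at most $2e^{-r^2/(2mb^2)}$. With $b=2$, this gives $\mathbb P[n\|\xi_k\|^2\ge x]\le2e^{-x/8}$. Integrating yields $\mathbb Ee^{n\|\xi_k\|^2/16}\le3$, so $\mathbb Ee^{n\|\xi\|^2/16}\le3^K$.

Put $x_0=16\log(3^KT)$, so that $\tau=4+4x_0/(n\nu)$. By (4), $\operatorname{tr}(M^\top\Omega M)\le2+2\|\xi\|^2/\nu$. Therefore
$$\mathbb EW_t\le\frac{\mathbb E(n\|\xi\|^2-x_0)_+}{2x_0}\le\frac{16\cdot3^Ke^{-x_0/16}}{2x_0}\le\frac1T.$$

(b) Condition on the datasets. We have $MM^\top\preceq2aa^\top+2\xi\xi^\top\preceq A_*$. By (4), $\operatorname{tr}(M^\top\Omega M)\le1+\frac12$, so $W_t=0$. Finally, $A_*\preceq2(\Sigma+\nu\,\mathrm{Id})$. ∎

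#### B.2.2 Proof of Theorem 1

We first state two lemmas about a round with $I\ne\emptyset$ and $A\succ0$. Lemma 2 controls the trace term of the potential, and Lemma 3 controls its determinant.

**Lemma 2.** *Under Assumption 1, there is $X\ge0$, determined by $\mathcal G_t$ and $M$, such that $\mathbb E[X\mid\mathcal G_t]\le1$ and*
$$\operatorname{tr}\big(\Omega\,G(MM^\top)\big)\le X-V/R^*.$$

**Lemma 3.** *Let $N$ be symmetric, $v=A^{1/2}z/\sqrt V$ and $E=z^\top Nz/V$. Then $\|v\|=1$ and $\widehat Nv=Ev+h$ for some $h\perp v$. Moreover,*
$$\widehat{G(N)}=(E-1)vv^\top+hv^\top+vh^\top.$$

The potential is nonnegative because $x-\log x\ge1$ for $x>0$. Since $\nu\Omega\preceq\mathrm{Id}$, we have $\Phi(A_1)\le H-1$. We now bound its change $\Delta$ in a completed round with stragglers.

*Ordinary rounds.* Apply Lemma 3 with $N=MM^\top$, so that $E=e^2/V$. Here $0\preceq\widehat N\preceq\tau\,\mathrm{Id}$. Hence $E\le\tau$ and
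$$E^2+\|h\|^2=v^\top\widehat N^2v\le\tau E.$$
Put $x=\eta(1-\eta\tau)E\in[0,1]$. Then
$$\begin{aligned}\det(\mathrm{Id}+\eta\widehat G)&=1+\eta(E-1)-\eta^2\|h\|^2\\&\ge1-\eta+x+\eta^2E^2\\&\ge(1-\eta)(1+x+x^2)\ \ge\ e^{x-\eta-\eta^2}.\end{aligned}$$
The last step uses $\eta\le1/2$. The quadratic form of $\mathrm{Id}+\eta\widehat G$ is the identity on $v^\perp$, and its determinant is positive. Thus the updated matrix is positive definite. Together with Lemma 2, this gives
$$\Delta=\eta\operatorname{tr}(\Omega G)-\log\det(\mathrm{Id}+\eta\widehat G)\le\eta\Big[X+1+\eta-(1-\eta\tau)\frac{e^2}V-\frac V{R^*}\Big].\tag{5}$$

*Exceptional rounds.* Positive definiteness is immediate. Since $\det(\mathrm{Id}+B)\ge1+\operatorname{tr}B$ for $B\succeq0$,
$$\Delta\le\frac{\operatorname{tr}(M^\top\Omega M)}\tau-\log2\le W_t-\frac16.\tag{6}$$

*Summation.* Let $Z_t$ equal $\eta[(1-\eta\tau)e_t^2/V_t+V_t/R_t^*]$ for $t\notin\mathcal E$, and $1/6$ for $t\in\mathcal E$. Set $X_t=0$ if $I_t=\emptyset$. Because $X_t$ and $W_t$ are nonnegative, (5) and (6) imply that in every case
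$$\Delta\le\eta(X_t+1+\eta)+W_t-Z_t .$$
The completion coin is independent of the right-hand side. Taking expectations and summing gives
$$q\sum_t\mathbb EZ_t\le(H-1)+qT\eta(2+\eta)+q.$$
Dividing by $q\eta T$ proves (3).

*The two step sizes.* By the AM-GM inequality, each summand in (3) is at least $2\sqrt{1-\eta\tau}\,e_t/\sqrt{R_t^*}$.

In case (a), put $y=\eta\tau=\sqrt{\tau H/(qT)}\le1/2$. The right side of (3) is at most $2+2y\le3$. Hence $\bar e\le(1+y)/\sqrt{1-y}\le1+3y$ and $\mathbb E|\mathcal E|\le18\eta T$.

In case (b), $\eta\tau\le1/4$ and the right side is at most $13/4$. Hence $\bar e\le13/(4\sqrt3)<2$ and $\mathbb E|\mathcal E|\le20\eta T=20H/q$. ∎

#### B.2.3 Proof of Lemma 2

The coordinates of $z$ outside $I$ are unconstrained. Optimality therefore implies that $u=Az$ vanishes outside $I$. Let $z_*$ attain $R^*$. Since $z$ and $z_*$ agree on $I$,
$$V=z^\top u=z_*^\top u\le\sqrt{R^*}\sqrt{u^\top\Omega u}.$$
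Write $s=u^\top\Omega u>0$, so that $s/V\ge V/R^*$. Completing the square gives
$$\operatorname{tr}\big(\Omega G(MM^\top)\big)=\frac{2\langle M^\top z,M^\top\Omega u\rangle}V-\frac{s\|M^\top z\|^2}{V^2}-\frac sV\le\frac{\|M^\top\Omega u\|^2}s-\frac V{R^*}.$$
Take $X=\|M^\top\Omega u\|^2/s$. The vector $u$ is $\mathcal G_t$-measurable, so Assumption 1 gives $\mathbb E[X\mid\mathcal G_t]\le u^\top\Omega A_*\Omega u/s=1$. ∎

#### B.2.4 Proof of Lemma 3

We have $\|v\|^2=z^\top Az/V=1$ and $v^\top\widehat Nv=E$. Also $A^{-1/2}u=\sqrt V\,v$ and $A^{-1/2}Nz=\sqrt V\,\widehat Nv$. Hence
$$\widehat{G(N)}=\widehat Nvv^\top+vv^\top\widehat N-(1+E)vv^\top.$$
Substituting $\widehat Nv=Ev+h$ proves the claim. ∎

#### B.2.5 Proof of Corollary 1

At most $d+1$ eigenvalues of $A_*/\nu$ exceed $1$, and each is at most $n$. So the stated $H$ is valid. Also $R^*_t\le R^{2/n}(I_t)\le2\kappa/n$.

Let $\widehat J_t$ be the projected estimate. Projection onto a convex set containing $J_t$ does not increase the error. By Theorem 1(b),
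$$\frac1T\mathbb E\sum_{t\notin\mathcal E}\|\widehat J_t-J_t\|\le\frac{2\sqrt{2\kappa}+1}{\sqrt n}\le\frac{3(1+\sqrt\kappa)}{\sqrt n}.$$
The expected fraction of exceptional rounds is at most $20H/(qT)\le5/\tau\le1/(7K)$.

It remains to bound the Lipschitz constant of $\rho$. A change $\delta$ in the table changes each row sum by at most $\sqrt P\|\delta\|$ and each column sum by at most $\sqrt C\|\delta\|$. Since $Q$ has operator norm $1$, its derivative in direction $\delta$ has operator norm at most
$$\Big(1+\frac{\sqrt C+\sqrt P}2\Big)\frac{\|\delta\|}{p_0}\le\frac{\sqrt C+\sqrt P}{p_0}\|\delta\|.$$
Weyl's inequality for singular values and Markov's inequality complete the proof. ∎

#### B.2.6 Proof of Theorem 2

Put $m=n/K$, $\sigma=6L/\sqrt n$ and $B=\lceil K/(400(n\sigma^2)^2)\rceil$. For small $c$ we have $T\le dB$. Split the rounds into at most $d$ blocks of length at most $B$, and let $j(t)$ be the block of round $t$.

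*A random instance.* Independently for each $j\in[d]$ and $k\in[K]$, put $k$ in the set $I^j$ with probability $1/2$. Set $v_j(k)=1$ if $k\in I^j$, and otherwise let $v_j(k)$ be a uniform sign. Draw independent uniform signs $b_1,\dots,b_T$. The straggler set in round $t$ is $I^{j(t)}$.

A sample of client $k$ is generated as follows. Draw $U\in\{\pm1\}^d$ with probability $2^{-d}(1+\sigma\langle v(k),U\rangle)$, which is valid because $\sigma d\le1$. Independently draw a uniform attribute $S\in\{\pm1\}$ and a fair coin. The feature vector $X\in\{\pm1\}^T$ has coordinates $X_t=S$ on heads and $X_t=Sb_tU_{j(t)}$ on tails. The classifier in round $t$ predicts $X_t$.

Each $\mathcal P_k$ is the same affine function of $v(k)$, so $\Sigma$ has rank at most $d+1$. The marginals are uniform. With $\bar v=\frac1K\sum_kv(k)$,
$$\rho(J_t)=|\mathcal P(X_tS)|=\tfrac12\big(1+b_t\sigma\bar v_{j(t)}\big).\tag{7}$$

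*The oracle is accurate.* Fix $j$. Define $r_k\in\mathbb R^{d+1}$ to have coordinate $0$ equal to $1$, coordinate $j$ equal to $v_j(k)$, and every other coordinate $i$ equal to $v_i(k)-\frac12$. The vectors $\mathbb 1[k\notin I^j]\,r_k$ are i.i.d. and sub-Gaussian with an absolute constant. Their second-moment matrix is diagonal, with entries $1/2$ or $3/8$.

We use Vershynin [2012, Theorem 5.39 and Remark 5.40]. For $K$ such vectors in dimension at most $c_1K$, the empirical second moment is within $1/8$ of its mean in operator norm with probability at least $1-2e^{-c_2K}$. Here $c_1,c_2>0$ are absolute constants. On this event,
$$\Gamma_j=\frac1K\sum_{k\notin I^j}r_kr_k^\top\succeq\tfrac14\mathrm{Id}.$$

Call the instance good if this holds for all $j$ and $\sum_i(\bar v_i-\frac12)^2\le\frac1{36}$. The latter sum has mean $3d/(4K)$. So the instance is good with probability at least $1-2de^{-c_2K}-27d/K$, which is at least $0.98$ for small $c$.

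In a good instance, $\bar v_j\ge1/3$ for all $j$, and $\bar r=\frac1K\sum_kr_k$ satisfies $\|\bar r\|^2\le2+\frac1{36}$. Give each on-time client the weight $w_k=r_k^\top\Gamma_j^{-1}\bar r/K$. Then $\sum_kw_kr_k=\bar r$, which implies $\sum_kw_k=1$ and $\mathcal P_w=\mathcal P$. Moreover,
$$K\sum_k(w_k-1/K)^2=\bar r^\top\Gamma_j^{-1}\bar r-1\le8.$$
Hence $R^{1/n}(I^j)\le8/n$.

*The server cannot predict $b_t$.* In this step we do not condition on the instance being good. Let $Q_\pm^N$ be the law of $N$ independent signs with mean $\pm\sigma$. Define
$$\bar Q^N=\tfrac12(Q^N_++Q_-^N),\qquad D^N=\tfrac12(Q_+^N-Q_-^N),\qquad\psi_N=\sum\frac{(D^N)^2}{\bar Q^N},$$
where the sum is over outcomes. Then
$$\psi_N\le\sum\Big(\sqrt{Q^N_+}-\sqrt{Q^N_-}\Big)^2=2-2(1-\sigma^2)^{N/2}\le2N\sigma^2.$$

Fix a round $t$ in block $j$. Reveal to the server all straggler sets, all attributes and all coins. For each earlier round $s$, also reveal $b_s$ and the value $U_{j(s)}$ of every sample. This information determines all earlier reports.

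Given this information, $b_t$ and the signs $v_j(k)$ for $k\notin I^j$ are independent, and $b_t$ is uniform. The posterior mean $\mu_k$ of $v_j(k)$ is $D^N/\bar Q^N$ evaluated at $N\le(B-1)m$ observations. Thus $\mathbb E\mu_k^2=\psi_N\le2(B-1)m\sigma^2$.

Now reveal the current values $b_tU_j$ of the on-time clients, which determine their reports. Given $b_t=b$, these values have law
$$\bigotimes_{k\notin I^j}\big(\bar Q^m+b\mu_kD^m\big).$$
The KL divergence of each factor from $\bar Q^m$ is at most its $\chi^2$ divergence, which is $\mu_k^2\psi_m$. So the expected KL divergence of the product from $\bigotimes\bar Q^m$ is at most
$$4K(B-1)m^2\sigma^4=\frac{4(B-1)(n\sigma^2)^2}K\le\frac1{100}.$$
By the Pinsker, Jensen and triangle inequalities, the laws for $b=\pm1$ have expected total variation distance at most $2\sqrt{1/200}$. Every guess of $b_t$ is therefore correct with probability at most $0.58$.

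In a good instance, (7) shows that an error below $\sigma/6=L/\sqrt n$ forces $\operatorname{sign}(\widehat\rho_t-\frac12)=b_t$. Hence, with probability at least $0.98-0.58=0.4$, the instance is good and the error is at least $L/\sqrt n$. Averaging over $t$ shows that some good instance has the required property. ∎

#### B.2.7 Proof of Proposition 2

For $P=2$, the matrix $Q$ has rank at most two, so $\rho^2=\|Q\|^2-1$. This is a smooth function on tables with marginals at least $p_0$.

Let $\phi_t$ concatenate the three reported quantities, scaled by a constant into the unit ball. By the chain rule, $\nabla F(\theta_t)=\Psi(\mathcal P\phi_t)$ for a fixed map $\Psi$. Projecting the table component onto the admissible tables makes $\Psi$ Lipschitz on the unit ball.

Let $\widehat\nabla_t$ be $\Psi$ applied to the server's output after projection onto that ball. The projected output has error at most $2$ in exceptional rounds. Theorem 1(b) therefore gives
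$$\frac1T\sum_t\mathbb E\|\widehat\nabla_t-\nabla F(\theta_t)\|=O\Big(\sqrt{\bar R}+\frac1{\sqrt n}+\frac H{qT}\Big).$$
Set $\theta_{t+1}=\theta_t-r\widehat\nabla_t/\|\widehat\nabla_t\|$ with $r=T^{-1/2}$, taking no step if $\widehat\nabla_t=0$. Smoothness and the triangle inequality give the usual bound for normalized descent:
$$F(\theta_{t+1})\le F(\theta_t)-r\|\nabla F(\theta_t)\|+2r\|\widehat\nabla_t-\nabla F(\theta_t)\|+O(r^2).$$
Summing over $t$ and dividing by $rT$ proves the claim. ∎

### B.3 PROOF FOR SECTION 4.3.2

#### B.3.1 Proof of Theorem 3

Put $b=1/(\pi\nu)\ge1$, and consider a round with stragglers. Since $\|M\|\le1$, we have $\|N_t\|\le1/\pi$. Option II maintains $A\succeq\nu\,\mathrm{Id}$, so $\|\widehat N_t\|\le b$. By Lemma 3, the matrix $\widehat G=\widehat{G(N_t)}$ satisfies
$$\operatorname{tr}\widehat G=E-1,\qquad\|\widehat G\|^2=(E-1)^2+2\|h\|^2\le2b^2+2\le4b^2.$$
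Thus $\|\eta\widehat G\|\le\sqrt{H/T}\le1/2$, and $A+\eta G$ is positive definite. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\Phi(A+\eta G)-\Phi(A)\le\eta\operatorname{tr}(\Omega G(N_t))-\eta\Big(\frac{z^\top N_tz}V-1\Big)+4\eta^2b^2.\tag{8}$$

The flooring step does not increase the potential. Indeed, since $\Omega\preceq\mathrm{Id}/\nu$, raising an eigenvalue $s<\nu$ to $\nu$ changes $\Phi$ by at most $1-s/\nu+\log(s/\nu)\le0$.

The right side of (8) is affine in $N_t$, whose mean over the spot check is $MM^\top$. Lemma 2 therefore gives
$$\mathbb E\Phi(A_{t+1})-\mathbb E\Phi(A_t)\le\eta\,\mathbb E\Big[2-\frac{e_t^2}{V_t}-\frac{V_t}{R_t^*}\Big]+4\eta^2b^2.$$
This also covers rounds without stragglers, where the matrix is unchanged and both ratios are zero. Summing over $t$, with $\Phi\ge0$ and $\Phi(A_1)\le H$, we obtain
$$\frac2T\sum_t\mathbb E\frac{e_t}{\sqrt{R^*_t}}\le\frac1T\sum_t\mathbb E\Big[\frac{e_t^2}{V_t}+\frac{V_t}{R^*_t}\Big]\le2+4\eta b^2+\frac H{\eta T}=2+4b\sqrt{\frac HT}.\qquad∎$$
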